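# Differential approximation for routing problems with local costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vehicle routing when the cost of a route is a sum of arbitrary terms, each depending on at most $r$ consecutive customers. Ordinary distances have $r=2$. For every fixed $r$ we give a constant differential approximation for any fleet with lower and upper bounds on the number of customers per vehicle. The terms may depend on the vehicle, the size of its route and the position in the route. If the route sizes are prescribed, the ratio is $\Omega(1/r)$. The same order holds for an unlimited fleet of identical vehicles with position-independent terms, under any constraint inherited by subroutes. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, neither bound can exceed $(4+o(1))/r$. Finally, for a given number of identical vehicles of fixed capacity $k$ and arbitrary route costs, we prove that the best differential ratio equals the best standard ratio for weighted $k$-set packing.

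**Keywords:** differential ratio, approximation algorithm, VRP, time-dependent TSP, set packing

## 1 Introduction

The cost of a delivery route is often more than a sum of fixed distances. It may depend on the vehicle, its load, the stage of the trip, or the turns that it makes. Routing problems with such costs contain the non-metric TSP, so they have no bounded *standard* ratio $apx/opt$ unless $\mathbf P=\mathbf{NP}$. We study the *differential* ratio $(wor-apx)/(wor-opt)$, where $wor$ is the cost of a worst solution [6, 10].

Bazgan, Hassin and Monnot [4] introduced this measure for vehicle routing. They proved the ratio $\frac12$ for vehicles of capacity $k$, $\frac13$ for routes of bounded length, and $\frac23$ for a given number of uncapacitated vehicles. Nagoya [16] continued the study of the capacitated problem. For the symmetric TSP, the ratio $\frac23$ of [10, 14] was raised to $\frac34$ in [7, 3]. Differential bounds are also known for partitions into paths on four vertices [15] and for a TSP with stacks [2].

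In all these works an edge has the same cost wherever it is used. In [4] either the routes or the fleet are restricted, but not both. We ask how far constant differential approximability extends, and what determines the ratio. Call a cost *$r$-local* if it is a sum of terms that each involve at most $r$ consecutive customers. We prove the following for fixed $r$ and $k$.

- With prescribed route sizes, every $r$-local routing problem is $\Omega(1/r)$ differential approximable (Theorem 1). The costs may vary arbitrarily with the vehicle and the position. The ratio does not depend on the number or length of the routes.
- If each vehicle has an interval of allowed sizes, the ratio is $\Omega(r^{-6})$ (Theorem 3). Thus capacity and fleet constraints can be imposed together, for unit demands.
- With an unlimited fleet of identical vehicles and position-independent terms, the ratio is $(1-o(1))/r$ under any constraint inherited by subroutes (Theorem 4).
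- With a given number of identical vehicles, capacity $k$ and arbitrary route costs, the problem has the same threshold as weighted $k$-set packing (Theorem 5). By [19, 9], this gives $\frac23-\varepsilon$ for $k=3$, and the threshold $(4+o(1))/k$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Under the same assumption, the order $1/r$ above is optimal.

The first two results cover the time-dependent TSP of Picard and Queyranne [17], minimum latency with arbitrary distances, turn costs [1], load-dependent costs, and heterogeneous fleets with many depots. We know of no earlier constant differential bound for these problems. The method also applies to every assignment problem in which a position interacts with boundedly many others, such as quadratic assignment with one matrix of bounded degree (Theorem 2). The constants in Theorems 1–3 are very small, and we do not improve the special-purpose algorithms cited above.

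As in [4, 10], we certify a solution by constructing a much worse one. With local costs there is no evident optimal matching from which to build the two. We use a linear program over local replacements instead. Its dual bounds the effect of every replacement, however large the individual costs are, and a transposition of independent samples turns its solution into feasible routes. The closest general results that we know are those of Håstad [11] and Makarychev [13] on bounded-occurrence constraint satisfaction. They concern Boolean variables and constraints on relative order, whereas our terms are arbitrary functions on a domain of size $n$.

Section 2 contains the definitions. Sections 3 and 4 treat prescribed and free route sizes. Section 5 deals with constraints on the routes. Section 6 proves the equivalence with set packing and the negative results.

## 2 Terminology

The *value* $f$ of a solution is the negative of its cost. Let $f_{\max}$ and $f_{\min}$ be the extreme values, and let $R=f_{\max}-f_{\min}$. A solution of value $val$ has differential ratio at least $\delta$ if $val-f_{\min}\ge\delta R$. In particular, if two solutions differ in value by $\delta R$, the better one has ratio at least $\delta$. Our algorithms are deterministic and polynomial when $r\ge2$, $k\ge 2$ and $\varepsilon$ are fixed.

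Let $V$ be a set of $n$ customers. A *route* is a sequence of distinct customers, and a solution serves each customer once. An *$r$-local cost* on routes of size $s$ is a constant plus a sum of *terms*. Each term is an arbitrary rational function, given by a table, of the customers in some interval of at most $r$ positions. The legs to and from a depot are terms on the first and last position.

$r$-LOCAL VRP
**Input:** Vehicles $j=1,\dots,p$, integers $0\le lo_j\le hi_j\le n$ with $\sum lo_j\le n\le\sum hi_j$, and an $r$-local cost for each vehicle and each size between $lo_j$ and $hi_j$.
**Constraint:** Vehicle $j$ serves between $lo_j$ and $hi_j$ customers.
**Output:** One route per vehicle, of minimum total cost.

The sizes are *prescribed* if $lo_j=hi_j$ for all $j$.

$r$-LOCAL CONSTRAINED VRP
**Input:** A function $c$ on $r$-tuples over $V\cup\{0\}$, and a family of feasible routes with a polynomial membership test. The family contains every single customer and every contiguous part of each of its routes.
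**Constraint:** All routes are feasible. Their number is free.
**Output:** Routes of minimum total cost. The cost of a route is the sum of $c$ over all windows of length $r$, after $r-1$ zeros are added at each end.

SET $k$VRP
**Input:** A number $p\le n$ with $pk\ge n$, and a cost for each set of at most $k$ customers.
**Constraint:** There are $p$ vehicles, each serving at most $k$ customers.
**Output:** A partition into $p$ possibly empty sets, of minimum total cost.

*Weighted $k$-set packing* asks for disjoint sets of maximum total weight in a given family of sets of size at most $k$. We write its standard ratios as numbers at most 1. We use three known results.

**(T1)** Weighted $k$-set packing has standard ratio $(4-o(1))/k$. For every $\varepsilon>0$ and all large $k$, the ratio $(4+\varepsilon)/k$ is impossible unless $\mathbf{NP}\subseteq\mathbf{BPP}$ (Hajiaghayi and Mittal [9, Theorems 1.1 and 1.5]).

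**(T2)** Weighted 3-set packing has standard ratio $\frac23-\varepsilon$ for every $\varepsilon>0$ (Wang, Yu and Yu [19]).

**(T3)** For all $k$ and $\eta>0$ there is an integer $D$ such that the following holds for all large $d$. If a $k$-uniform hypergraph has degrees at most $d$, and every pair of vertices lies in at most $d/D$ edges, then its edges can be partitioned into at most $(1+\eta)d$ matchings (Kahn [12], extending Pippenger and Spencer [18]). Repeated edges are allowed, since each edge can be given a private extra vertex.

## 3 $r$-LOCAL VRP with prescribed sizes

If the routes are listed one after another, a solution becomes a bijection $\pi$ from $n$ positions to $V$. Up to a constant, its value is
$$f(\pi)=\sum_e f_e(\pi|_e),$$
where each term $e$ is a set of positions and $f_e$ is defined on injective assignments to $e$. We first study arbitrary functions of this form.

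### 3.1 A linear program over local moves

A *frame system* with parameters $K\le L$ consists of $n$ *frames* $F=(P,Q)$ with the following properties:

- $P\subseteq Q$ are sets of positions with $|P|=K$ and $|Q|\le L$;
- every term that meets $P$ lies in $Q$;
- each $Q$ meets the $Q$ of at most $L$ frames, including its own.

Throughout, $L$ is fixed and $n\ge1000L^3$. Smaller instances are solved by exhaustive search.

A *move* $\mu=(F,a,b)$ consists of a frame and two injections $a,b:Q\to V$ that agree outside $P$. Put $V(\mu)=a(Q)\cup b(Q)$. The *gain* of $\mu$ is
$$g(\mu)=\sum_{e\cap P\neq\emptyset}\big(f_e(a|_e)-f_e(b|_e)\big).$$
Exchanging $a$ and $b$ gives the *reverse* move. The sets $a(P)$ and $b(P)$ may differ, so a single move need not be realizable. We require them to balance on average. Let $\Lambda$ be the maximum of $\sum_\mu g(\mu)x_\mu$ over $x\ge0$ subject to
$$\sum_{\mu\text{ on }F}x_\mu\le1,\qquad \sum_{\mu:\,v\in V(\mu)}x_\mu\le L,\qquad \sum_{\mu:\,v\in a(P)}x_\mu=\sum_{\mu:\,v\in b(P)}x_\mu \tag{1}$$
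for all frames $F$ and customers $v$.

An optimal dual solution consists of *prices* $u_F,w_v\ge0$ and *potentials* $y_v$, with
$$\sum_Fu_F+L\,w(V)=\Lambda.$$
Define the *reduced gain* $\bar g(\mu)=g(\mu)-y(a(P))+y(b(P))$. The dual constraints for a move and its reverse give
$$|\bar g(\mu)|\le\omega(\mu):=u_F+w(V(\mu))\qquad\text{for every move }\mu. \tag{2}$$
Put $\lambda=\Lambda/n$. Call $v$ *cheap* if $w_v\le2\lambda/L$. At least $n/2$ customers are cheap.

**Lemma 1.** *Two bijections whose values differ by at least $\Lambda/(4000L^2)$ can be found in polynomial time.*

*Proof.* Let $x$ be optimal. Draw a random move as follows. Choose a frame uniformly, and choose a move $\mu$ on it with probability $x_\mu$. With the remaining probability, take a uniformly random injection $a$ and set $b=a$. By (1),
$$\mathbb E\,\bar g(\mu)=\lambda,\qquad \Pr[v\in V(\mu)]\le 2L/n,\qquad \mathbb E\,\omega(\mu)\le2\lambda .$$
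For a uniformly random position $t$ of $P$, the customers $a(t)$ and $b(t)$ have the same distribution. Each customer has probability at most $2L/(Kn)$ in this distribution.

Let $M=\lfloor n/(500L^2)\rfloor$, so that $M>K$. Take independent *samples* indexed by $i\in\mathbb Z_M$. Sample $i$ is a random move $\mu_i=(F_i,a_i,b_i)$ with a uniformly random ordering $t_{i,1},\dots,t_{i,K}$ of $P_i$. Define $a_i^*$ to equal $a_i$ on $Q_i\setminus P_i$, and put
$$a_i^*(t_{i,q})=a_{i+q}(t_{i+q,q})\qquad(q=1,\dots,K).$$
Thus $P_i$ receives one customer from each of the next $K$ samples. Let $G_i=\bar g(F_i,a_i,a_i^*)$ if $a_i^*$ is injective, and $G_i=0$ otherwise. Let
$$W_i=\omega(\mu_i)+\sum_{q=1}^K w_{a_i^*(t_{i,q})}.$$
Then $|G_i|\le W_i$ and $\mathbb EW_i\le4\lambda$. Each summand of $W_i$ depends on one sample.

*Collisions.* Let $U_i$ count the following objects:

- pairs $(h,l)$ with $h\in\{i-K,\dots,i+K\}$, $l\ne h$ and $Q_h\cap Q_l\ne\emptyset$;
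- indices $l\ne i$ with $a_i(Q_i)\cap a_l(Q_l)\ne\emptyset$;
- pairs $(q,l)$ with $l\ne i+q$ and $a_{i+q}(t_{i+q,q})\in a_l(Q_l)$.

Each of these events involves two samples. Conditioned on any one sample, events of the three kinds have probability at most $L/n$, $2L^2/n$ and $2L^2/(Kn)$, respectively. Hence
$$\mathbb E[U_i\mid\text{any one sample}]\le 7ML^2/n\le\eta:=7/500. \tag{3}$$

*Two bijections.* Call $i$ *kept* if $Q_i$ meets no other $Q_l$. For kept $i$ and $t\in Q_i$, set $\pi(t)=a_i(t)$, unless this customer also occurs in another $a_l$. In that case use a *spare*, meaning a new cheap customer that occurs in no $a_l$. There are enough spares because $2ML\le n/2$. Complete $\pi$ arbitrarily to a bijection.

Obtain $\sigma$ from $\pi$ by permuting the customers in the union of the kept sets $P_i$. Set $\sigma(t_{i,q})=\pi(t_{i+q,q})$ whenever $i$ and $i+q$ are both kept, and place the leftover customers arbitrarily. No term meets two kept sets $P_i$, and the potentials of the permuted customers cancel. Therefore
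$$f(\pi)-f(\sigma)=\sum_{i\text{ kept}}\bar g\big(F_i,\pi|_{Q_i},\sigma|_{Q_i}\big).$$

If $U_i=0$, then $i$ is kept and its summand is $G_i$. We bound the other summands by (2). Three kinds of prices occur.

- The prices of $F_i$ and of the customers of $a_i$ and $a_i^*$ total at most $W_i$.
- A spare is counted at most twice, and $\pi$ places it in some $Q_l$ with $U_l>0$. Spares contribute at most $2L\cdot2\lambda/L=4\lambda$ for each such $l$.
- A leftover customer that is not a spare has the form $a_l(t_{l,q})$ with $l-q$ not kept, so $U_l>0$. These contribute at most $W_l$ for each such $l$.

Using also $|G_i|\le W_i$, we obtain
$$\Big|f(\pi)-f(\sigma)-\sum_iG_i\Big|\le E:=\sum_iU_i(3W_i+4\lambda). \tag{4}$$
By (3), $\mathbb E E\le16\eta\lambda M$.

*Comparison.* Repeat the construction with $b_i$ in place of $a_i$, obtaining $b_i^*,G_i',\pi',\sigma'$ and $E'$. Given sample $i$, the maps $a_i^*$ and $b_i^*$ have the same distribution. Indeed, they agree outside $P_i$, and on $P_i$ each consists of $K$ independent customers with the same law. Whenever $s$ is an injection that agrees with $a_i$ outside $P_i$,
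$$\bar g(F_i,a_i,s)-\bar g(F_i,b_i,s)=\bar g(\mu_i).$$
Moreover, $a_i^*$ is injective if $U_i=0$. Consequently
$$\mathbb E[G_i-G_i']=\mathbb E\big[\bar g(\mu_i)\mathbf 1\{a_i^*\text{ injective}\}\big]\ge\lambda-\mathbb E[\omega(\mu_i)U_i]\ge(1-2\eta)\lambda .$$
Put $\Phi=\sum_i(G_i-G_i')-E-E'$. Then $\mathbb E\Phi\ge(1-34\eta)M\lambda\ge M\lambda/2$.

The function $\Phi$ is a sum of polynomially many functions, each of at most $K+2$ samples, and a sample has polynomially many outcomes. The method of conditional expectations therefore finds samples with $\Phi\ge M\lambda/2$. By (4),
$$\big(f(\pi)-f(\sigma)\big)+\big(f(\sigma')-f(\pi')\big)\ge M\lambda/2.$$
One of the two differences is at least $M\lambda/4\ge\Lambda/(4000L^2)$. ∎

### 3.2 Lower bounds on the linear program

Let $\pi^+$ and $\pi^-$ be a best and a worst bijection. We compare them locally against a common background. Choose a bijection $\gamma$ such that $\gamma(t)\notin\{\pi^+(t'),\pi^-(t')\}$ whenever $t$ and $t'$ lie in a common $Q$. A position shares a $Q$ with at most $L^2$ positions. The bipartite graph of allowed pairs therefore has minimum degree at least $n-2L^2\ge n/2$, and $\gamma$ exists by Hall's theorem.

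For $J\subseteq P$, let $[F,J]$ be the move with $a=\pi^+$ and $b=\pi^-$ on $J$, and $a=b=\gamma$ on $Q\setminus J$. Both maps are injective. Write its gain as
$$g([F,J])=\sum_e\varphi_e(e\cap J),$$
where $\varphi_e(I)$ is the difference in $f_e$ between using $\pi^+$ and using $\pi^-$ on $I$, with $\gamma$ on $e\setminus I$. Then $\varphi_e(\emptyset)=0$ and $\sum_e\varphi_e(e)=R$.

**Theorem 1.** *$r$-LOCAL VRP with prescribed sizes is $10^{-6}/r$ differential approximable.*

*Proof.* Number the positions cyclically. Use the frames $F_t$ with
$$P_t=\{t,\dots,t+2r-1\},\qquad Q_t=\{t-r,\dots,t+3r-1\}. \tag{5}$$
They form a frame system with $K=2r$ and $L=8r$. Let $J_t=\{t,\dots,t+r-1\}$. For every $t$, give weight $\frac12$ to $[F_t,P_t]$ and weight $\frac12$ to the reverse of $[F_t,J_t]$.

This solution satisfies (1). Each of the two families of intervals covers all positions equally often, which gives the balance equations. A customer occurs through $\pi^+$ in at most $2r$ frames, through $\pi^-$ in at most $2r$, and through $\gamma$ in at most $4r$.

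Fix a term $e$, and let $I$ range over the cyclic intervals of a length $\ell\ge r$, where $\ell\in\{r,2r\}$. The intersection $e\cap I$ is each nonempty proper prefix of $e$ once, and each nonempty proper suffix once. It is all of $e$ exactly $\ell-|e|+1$ times, and otherwise it is empty. When we subtract the case $\ell=r$ from the case $\ell=2r$, only $r\varphi_e(e)$ remains.

Hence $\Lambda\ge rR/2$. Lemma 1 gives two solutions that differ by at least $R/(512000\,r)$, and we return the better one. ∎

A second identity does not require the terms to be intervals.

**Lemma 2.** *Number the positions $1,\dots,n$. For each $t$, let $A_t$ be a set of earlier positions that includes every earlier position sharing a term with $t$. Let $F_t$ be a frame whose set $P$ contains $A_t\cup\{t\}$. The $2n$ moves $[F_t,A_t\cup\{t\}]$ and the reverses of $[F_t,A_t]$ have total gain $R$. Every customer occurs equally often in their sets $a(P)$ and $b(P)$.*

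*Proof.* In the two moves for $t$, the terms not containing $t$ cancel. A term containing $t$ contributes
$$\varphi_e(e\cap\{1,\dots,t\})-\varphi_e(e\cap\{1,\dots,t-1\}).$$
The sum over $t$ telescopes to $\varphi_e(e)$. The two moves have a net excess of $\pi^+(t)$ on the $a$ side and of $\pi^-(t)$ on the $b$ side. These excesses cancel over all $t$. ∎

**Theorem 2.** *Fix $\Delta\ge1$. If each position shares a term with at most $\Delta$ other positions, then maximizing $f$ over all bijections is $\Omega(\Delta^{-8})$ differential approximable.*

*Proof.* Join two positions if they share a term or have cyclic distance at most $\Delta$. This graph has maximum degree at most $3\Delta$. Let $P_t$ consist of $t$, the positions sharing a term with it, and enough further neighbors to make $|P_t|=\Delta+1$. Let $Q_t$ be the ball of radius 2 around $t$. Then $|Q_t|\le10\Delta^2$, and we may take $L=100\Delta^4$.

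Give weight $\frac12$ to each move of Lemma 2, with $A_t$ the set of earlier positions sharing a term with $t$. A customer occurs in at most $30\Delta^2$ frames, so (1) holds. Thus $\Lambda\ge R/2$, and Lemma 1 applies. ∎

Theorem 2 includes quadratic assignment when one matrix has boundedly many nonzero entries per row and column. The other matrix may be arbitrary.

## 4 $r$-LOCAL VRP with free sizes

A *shape* is a feasible vector $m=(m_1,\dots,m_p)$ of route sizes. There may be exponentially many shapes. We will find polynomially many to which it suffices to apply Theorem 1.

For a shape $m$, let $R(m)$ be the difference between its best and worst values. Let $\Lambda(m)$ and $y(m)$ be the optimum of (1) and the dual potentials for the frames (5). As before, $L=8r$ and $n\ge1000L^3$.

We need moves that depend on only one vehicle. Fix a vehicle $j$, a size $s$ and a position $t\le s$. A *route move* $\mu$ at $(j,s,t)$ is a pair of injections $a,b$ on the positions of this route in $\{t-2r+1,\dots,t+2r\}$ that differ only in $\{t-r+1,\dots,t\}$. It uses at most $5r$ customers. Its gain is defined by the terms of the route. For arbitrary potentials $y$, let $\bar g_y(\mu)$ be its reduced gain.

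A *packing* for $m$ is a set of route moves at distinct triples $(j,m_j,t)$ with pairwise disjoint sets of customers. Let $\nu(m,y)$ be the maximum of $\sum|\bar g_y(\mu)|$ over packings. For $z\in\mathbb R^V$ put
$$\|z\|=\min_{z_0\in\mathbb R}\sum_v|z_v-z_0|.$$

**Lemma 3.** *For all shapes $m,m'$ and potentials $y,y'$:*

1. *$R(m)\le O(r^2)\,\nu(m,y)$.*
2. *$\nu(m,y(m))\le2\Lambda(m)$.*
3. *$\nu(m,y)\le\nu(m,y')+\|y-y'\|$.*
4. *If $m$ and $m'$ agree on vehicles that together serve at least $n/2$ customers, then $\|y(m)-y(m')\|\le32r\,(\Lambda(m)+\Lambda(m'))$.*

*Proof.* For part 1, apply Lemma 2 to the shape $m$. Let $A_t$ consist of the at most $r-1$ positions immediately before $t$ in its route, and use the frame whose set $P$ starts at $t-r+1$. Restrict each move to its route. We obtain $2n$ route moves whose reduced gains sum to $R(m)$. Each customer occurs in $O(r)$ of them, so greedy coloring splits them into $O(r^2)$ packings.

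For part 2, extend each route move to this frame. Fill the positions outside the route with cheap customers, the same in $a$ and $b$. This preserves the reduced gain and adds at most $4r\cdot2\lambda/L=\lambda$ to the bound (2). Summing over a packing gives at most $\sum_Fu_F+w(V)+n\lambda\le2\Lambda(m)$.

For part 3, put $z=y-y'$. The maps $a$ and $b$ use equally many customers. Hence $|\bar g_y(\mu)-\bar g_{y'}(\mu)|\le\sum_{v\in V(\mu)}|z_v-z_0|$ for every $z_0$. Now sum over a packing.

For part 4, put $z=y(m)-y(m')$ and $h=\lfloor n/(8r)\rfloor$. Pair the $h$ customers with largest $z$ with the $h$ customers with smallest $z$. Let $Z$ be the sum of the differences within these pairs. Taking $z_0$ to be a median gives $\|z\|\le(n/h)Z\le16rZ$.

Choose $h$ positions in the vehicles on which the shapes agree. At each of them, form a route move that only replaces one member of a pair by the other. Since $h(4r+1)\le n$, the moves can use disjoint sets of customers. They form a packing for both shapes. By part 2, $Z\le2\Lambda(m)+2\Lambda(m')$. ∎

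**Lemma 4.** *Given $y$, one can compute in polynomial time a list of shapes, one of which satisfies $\nu(m,y)\ge\max_{m'}\nu(m',y)/(200r)$.*

*Proof.* Put $B_1=n-\sum lo_j$ and $B_2=\sum hi_j-n$. If either is zero, there is only one shape. Otherwise, allowed sizes $s_j$ for a subset of the vehicles extend to a shape exactly when, summing over that subset,
$$\sum(s_j-lo_j)\le B_1,\qquad\sum(hi_j-s_j)\le B_2. \tag{6}$$
Consider only pairs $(j,s)$ that satisfy (6) on their own.

Introduce variables $\ell_{j,s}\ge0$ with $\sum_s\ell_{j,s}=1$ for each $j$ and $\sum_{j,s}s\,\ell_{j,s}=n$. Introduce also $x_\mu\ge0$ for each route move, and impose three constraints:

- the moves at $(j,s,t)$ have total weight at most $\ell_{j,s}$;
- the moves of $(j,s)$ using a given customer have total weight at most $\ell_{j,s}$;
- all moves using a given customer have total weight at most 1.

Let $T$ be the maximum of $\sum|\bar g_y(\mu)|x_\mu$. Then $T\ge\max_{m'}\nu(m',y)$.

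Choose each $s_j$ independently from the distribution $\ell_{j,\cdot}$. Then, independently at each position of $(j,s_j)$, pick at most one move, choosing $\mu$ with probability $\theta x_\mu/\ell_{j,s_j}$, where $\theta=1/(20r)$. Let $N_\mu$ be the number of other picked moves that share a customer with $\mu$. Given that $\mu$ is picked, $\mathbb EN_\mu\le5r\cdot2\theta=\frac12$. Thus
$$Z=\sum_{\mu\text{ picked}}|\bar g_y(\mu)|\,(1-N_\mu)$$
has expectation at least $\theta T/2$. Also, $Z$ is at most the total $|\bar g_y|$ of the picked moves with $N_\mu=0$.

Put
$$\alpha=\sum_j\Big(\frac{s_j-lo_j}{B_1}+\frac{hi_j-s_j}{B_2}\Big),$$
so that $\mathbb E\alpha=2$. By conditional expectations, we find an outcome with $Z\ge(\theta T/10)(2\alpha+1)$.

Scan the vehicles, starting a new group whenever adding the next vehicle would violate (6). Any two consecutive groups contribute more than 1 to $\alpha$, so there are at most $2\alpha+1$ groups. Extend each group to a shape. One of these shapes has a packing of weight at least $\theta T/10=T/(200r)$. ∎

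**Theorem 3.** *$r$-LOCAL VRP is $\Omega(r^{-6})$ differential approximable.*

*Proof.* Let $m^*$ be the shape of an optimal solution. Guess its at most nine vehicles of size greater than $n/10$, and their sizes. Fix these sizes, and restrict every other vehicle to size at most $n/10$. Take any shape $m^0$ of the restricted instance and apply Lemma 4 with $y^0=y(m^0)$.

For each shape $m$ in the list, form a chain of shapes from $m^0$ to $m$. At each step, transfer one unit from the first vehicle above its target size to the first vehicle below its target size. Apply Lemma 1 to every shape on every chain.

We compute one more solution. The average value of a shape has the form $\sum_j avg_j(m_j)$, so dynamic programming finds a shape of largest average. Conditional expectations, as in [8], give a solution of at least this value. Return the best solution found, and let $val$ be its value.

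Since $val$ is at least the average value of $m^*$,
$$f_{\max}-val\le R(m^*).$$
Let $\Lambda^*$ be the largest $\Lambda(m)$ among the shapes examined. By Lemma 1, $\Lambda^*\le O(r^2)(val-f_{\min})$.

Consider a chain for the correct guess. Give each vehicle that changes the weight $\max(m_j^0,m_j)$. These weights are at most $n/10$ and sum to at most $2n$. Cut the chain greedily into maximal stretches in which the vehicles touched have total weight at most $n/2$.

Each stretch except the last touches weight greater than $3n/10$. At most two of its vehicles were touched earlier, so it touches new weight greater than $n/10$. There are therefore at most 21 stretches. Lemma 3(4) applies to the two ends of each, and gives $\|y(m)-y^0\|\le O(r)\Lambda^*$.

For the shape $m$ guaranteed by Lemma 4, parts 1–3 of Lemma 3 now give
$$R(m^*)\le O(r^3)\,\nu(m,y^0)\le O(r^3)\big(2\Lambda(m)+\|y(m)-y^0\|\big)\le O(r^4)\Lambda^*.$$
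Hence $f_{\max}-val\le O(r^6)(val-f_{\min})$. ∎

We do not know whether $\Omega(1/r)$ is attainable with free sizes.

## 5 $r$-LOCAL CONSTRAINED VRP

This model allows weighted capacities, as well as length bounds and time windows when travel times satisfy the triangle inequality. Each customer must be feasible on its own. The argument is shorter here, because the depot can serve as the background.

**Theorem 4.** *A standard ratio $\rho$ for weighted $(2r-2)$-set packing gives a differential ratio $\rho/2$ for $r$-LOCAL CONSTRAINED VRP. In particular, the problem is $(1-o(1))/r$ differential approximable.*

*Proof.* Write $c(C)$ for the cost of a route $C$. Following Clarke and Wright [5], define its *saving* by $s(C)=\sum_{v\in C}c((v))-c(C)$. Total saving differs from $f$ by a constant.

Let $\Pi$ be the maximum saving of disjoint feasible routes with at most $2r-2$ customers each. Set packing finds such routes with saving at least $\rho\Pi$. We serve the remaining customers singly. Let $-N$ be the minimum saving of a solution. Then $N\ge0$, since serving everyone singly saves zero.

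Cut a route $C$ into consecutive blocks $B_1,\dots,B_h$ of $r-1$ customers, the last possibly shorter. If $h\ge2$, then
$$s(C)=\sum_{i=1}^{h-1}s(B_iB_{i+1})-\sum_{i=2}^{h-1}s(B_i).$$
Indeed, each window of $r$ customers lies in exactly one route $B_iB_{i+1}$. The depot windows introduced at the cuts are exactly the windows of the routes $B_2,\dots,B_{h-1}$. The costs of serving customers singly cancel in the same way.

Apply this to an optimal solution. The pairs with odd $i$, together with the one-block routes, are disjoint and feasible. So are the pairs with even $i$, and so are the inner blocks. The maximum saving is therefore at most $2\Pi+N$. The differential ratio is at least
$$\frac{\rho\Pi+N}{2\Pi+2N}\ge\frac\rho2 .$$
The last assertion follows from (T1). ∎

For $r=2$ this is the matching algorithm that [4] uses for METRIC $k$VRP. It gives the ratio $\frac12$ for every constraint of the above kind, also with asymmetric distances.

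## 6 SET $k$VRP

When the whole route is a single term, we can identify the best ratio exactly. We subtract potentials so that the worst solution has value at most slightly above zero, while the routes of negative value remain avoidable.

**Theorem 5.** *Fix $k$ and $0<\varepsilon<\rho\le1$. A standard ratio $\rho$ for weighted $k$-set packing gives a differential ratio $\rho-\varepsilon$ for SET $k$VRP. Conversely, a differential ratio $\rho$ for SET $k$VRP gives a standard ratio $\rho$ for weighted $k$-set packing.*

*Proof.* Add $pk-n$ dummy customers. A solution is now a partition into $p$ *blocks* of exactly $k$ elements. Let $f(B)$ be the negative of the cost of the real customers in $B$. Put $\eta=\varepsilon/(2k)$ and take $D$ from (T3). If $p<2k^2D/\varepsilon$, use exhaustive search.

Otherwise, minimize $\sum_Bf(B)x_B$ over $x\ge0$ subject to
$$\sum_{B\ni v}x_B=1\quad\text{for every }v,\qquad\sum_{B\supseteq\{u,v\}}x_B\le1/D\quad\text{for every pair }\{u,v\}.$$
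The uniform vector is feasible, since it gives each pair load at most $1/p$. Let $x$ be a rational optimum, and call a pair *tight* if its constraint holds with equality. Each element lies in at most $(k-1)D$ tight pairs.

Let $y$ be the optimal dual variables of the equations, and put $\bar f(B)=f(B)-y(B)$. This shifts the values of all solutions equally. By dual feasibility and complementary slackness:

- $\bar f(B)\ge0$ if $B$ contains no tight pair;
- $\bar f(B)\le0$ if $x_B>0$.

Let $\Pi$ be the optimum of set packing with weights $\bar f^+=\max(\bar f,0)$. Clearly $\bar f_{\max}\le\Pi$.

*A good solution.* Find a packing of weight at least $\rho\Pi$ and extend it to a partition. Dissolve the $k^2D$ blocks with smallest $\bar f^+$, and all blocks with $\bar f<0$. The remaining blocks have value at least $(1-\varepsilon/2)\rho\Pi$.

We rearrange the dissolved blocks so that none contains a tight pair. Suppose that one of them, $B$, contains a tight pair $\{u,v\}$. At most $k(k-1)D$ blocks contain an element that forms a tight pair with an element of $B$, and $B$ is among them. Since at least $k^2D$ blocks were dissolved, some dissolved block $B'$ is not among them. Exchange $u$ with an element of $B'$. This reduces the number of tight pairs within blocks. When the process ends, all rearranged blocks have $\bar f\ge0$. The resulting solution has value
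$$val\ge(\rho-\varepsilon/2)\Pi.$$

*A bad solution.* Let $d$ be a large common denominator of $x$, and take $dx_B$ copies of every block. This hypergraph is $d$-regular and satisfies (T3). A uniformly random matching from the resulting partition misses each element with probability at most $\eta$. All its blocks have $\bar f\le0$.

Complete the matching arbitrarily to a solution, and let $\xi_B$ be the probability that $B$ is added. Then $\sum_{B\ni v}\xi_B\le\eta$ for each $v$. Every block meets a block of at least the same weight $\bar f^+$ in the greedy packing. Charging to these blocks gives $\sum_B\xi_B\bar f^+(B)\le k\eta\Pi$. Hence $\bar f_{\min}\le\varepsilon\Pi/2$.

With $\delta=\rho-\varepsilon$, we conclude that
$$\delta\bar f_{\max}+(1-\delta)\bar f_{\min}\le\delta\Pi+\varepsilon\Pi/2\le val .$$

For the converse, take a set packing instance with nonnegative weights. Pad every set to size $k$ with private elements, and pad the ground set to size $pk$. Give each listed set the negative of its weight as cost, and give all other sets cost zero. Then $f_{\min}\ge0$ and $f_{\max}$ is the packing optimum. A solution of differential ratio $\rho$ has value at least $\rho f_{\max}$. ∎

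**Corollary 1.** *SET 3VRP is $\frac23-\varepsilon$ differential approximable. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the supremum of the achievable differential ratios for SET $k$VRP is $(4+o(1))/k$.*

*Proof.* Combine Theorem 5 with (T2) and (T1). ∎

The first assertion covers partitioning a complete weighted graph into triangles, or into paths on three vertices, with arbitrary edge weights.

**Corollary 2.** *For every $\varepsilon>0$ and all large $r$, neither $r$-LOCAL VRP nor $r$-LOCAL CONSTRAINED VRP is $(4+\varepsilon)/r$ differential approximable, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. For the first problem this holds even with one vehicle.*

*Proof.* Use the converse construction of Theorem 5 with $k=r$. For $r$-LOCAL VRP, divide a single route into $p$ disjoint intervals of length $r$, and put the set costs on these intervals. For $r$-LOCAL CONSTRAINED VRP, allow all routes with at most $r$ customers. Give each window of $r$ customers its set cost, and each window containing the depot cost zero. In both cases $f_{\min}\ge0$ and $f_{\max}$ is the packing optimum, so (T1) applies. ∎
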